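\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberwithin=section]{lemma}
\declaretheorem[numberwithin=section,style=definition]{definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sm}{\mathrm{nsm}}
\newcommand{\pV}{\widetilde{V}^{(\delta)}}
\newcommand{\vv}{\vec{v}}
\newcommand{\ww}{\vec{w}}

\title{Large Denominators Make Softmax Communities Unstable:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many graph embedding methods model the similarity of vertices by a softmax of dot products. Stolman, Levy, Seshadhri, and Sharma proved that the communities expressed by such a model are destroyed by a slight random rescaling of the vectors. We give a simpler proof of their theorem. In place of their case analysis of vector lengths, we use a one-line inequality: for any $R>0$, at most $R$ of the softmax denominators are at most $R$. One application of Cauchy--Schwarz then shows that a vertex with a larger denominator can have a community partner only if its own noise falls in a short interval. The conclusion is also stronger. The original theorem treats one pair at a time, whereas we show that a typical vertex is left with no partner at all.
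\end{abstract}

\section{Introduction}\label{sec:intro}

Graph embeddings turn the vertices of a network into vectors that a learning algorithm can use. Methods such as {\tt DeepWalk}~\cite{PAS14} and {\tt Node2Vec}~\cite{GL16} are built around a softmax of dot products, and one hopes that the communities of the network appear as blocks of large softmax entries. Stolman, Levy, Seshadhri, and Sharma~\cite{SLSS22} found that these embeddings do badly at deciding whether two vertices share a community. Their main theorem offers an explanation. A softmax factorization can contain such blocks, but they do not survive relative noise of order $1/\ln n$ in the lengths of the $n$ vectors.

This note asks: \emph{how much must one know about the vectors to prove this instability?} It turns out to be enough to know that most softmax denominators are large, and that is true of every set of vectors.

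\subsection{Formal description of setting}\label{sec:setting}

An embedding of the vertex set $[n]$ is a matrix $V \in \RR^{d\times n}$ with columns $\vv_1,\ldots,\vv_n$. The dimension $d$ is arbitrary. We use the model of~\cite{SLSS22}.

\medskip\noindent{\bf Softmax factorizations:} The similarity matrix defined by $V$ has entries
\[
\sm(V)_{ij} = \frac{\exp(\vv_i\cdot\vv_j)}{\sum_{k\in[n]}\exp(\vv_i\cdot\vv_k)}.
\]
The sum in the denominator includes the term $k=i$.

\medskip\noindent{\bf Noise:} Given $\delta>0$, draw independent Gaussians $X_1,\ldots,X_n \sim \mathcal{N}(0,\delta^2)$. The perturbed embedding $\pV$ has columns $\ww_i = e^{X_i}\vv_i$.

\subsection{Main results}

\noindent{\bf A simpler proof:} The original argument establishes two geometric facts about community pairs. First, for most vertices the vectors involved are long. This takes Markov's inequality within a row, the Cauchy--Schwarz and triangle inequalities, and a case analysis of which of three vectors is long. Second, the two lengths in a pair are additively close. The additive bound is then converted into a bound on the multiplicative noise.

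We replace the first step by a single line (Lemma~\ref{lem:count}). In the second step we bound a ratio directly, so there is nothing to convert (Lemma~\ref{lem:window}). The proof uses no result of~\cite{SLSS22}.

\medskip\noindent{\bf A stronger conclusion:} The theorem of~\cite{SLSS22} bounds the probability that a given pair $(i,j)$ is a potential community pair after the perturbation. We get the same bound for the probability that $i$ is in \emph{any} such pair. Moreover, our exceptional vertices are fixed before the noise is drawn. The original proof selects some of them by examining the perturbed vectors.

\subsection{Related Work}\label{sec:related}

The theorem, the model, and the overall plan of confining one Gaussian to a short interval are due to~\cite{SLSS22}. So is the idea of combining Cauchy--Schwarz with the diagonal terms of the denominators. Theirs is the only earlier proof we know of.

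Two further ingredients are standard. The entries of a Gram matrix have a nonnegative sum, a fact used for graph embeddings by Seshadhri, Sharma, Stolman, and Goel~\cite[Lemma~3.2 of the arXiv version]{SSSG20}. Comparing one random weight with a threshold determined by all the others is the device behind the isolation lemma~\cite{MVV87} and its continuous versions~\cite{BV04}.

Other limitations of dot product embeddings concern triangles~\cite{SSSG20} and link prediction~\cite{MS24}. Chanpuriya et al.~\cite{CMST20} show that a relaxed factorization model avoids the former. Those results are about low dimension, which plays no role here.

\section{Mathematical results and interpretation}\label{sec:math}

Community strength is measured against a threshold $\eps\in(0,1)$. In~\cite{SLSS22}, $n$ is large and $\eps$ is a small constant or decreases slowly, for instance as an inverse power of $\log n$.

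\begin{definition}[after \cite{SLSS22}]
Two distinct vertices $i,j$ form a \emph{potential community pair} of a matrix $M$ when $\min(M_{ij},M_{ji})\ge\eps$. We call a vertex \emph{paired} if it belongs to at least one such pair.
\end{definition}

\begin{restatable}{theorem}{perturb}\label{thm:perturb}
Fix $\gamma\in(0,1)$, let $c=720/\gamma$, and suppose that $\eps n\ge 6000\,n^{\gamma}$. For every $V\in\RR^{d\times n}$ and every $\delta>c\ln(1/\eps)/\ln n$, at least $0.98n$ vertices $i$ satisfy
\[
\Pr\big[\,i \text{ is paired in } \sm(\pV)\,\big]\le 0.01 .
\]
\end{restatable}

In particular, for each such $i$ and every $j\ne i$, the pair $(i,j)$ fails to be a potential community pair with probability at least $0.99$. Taking $\gamma=0.01$ makes $c$ an absolute constant and gives~\cite[Theorem~2.3]{SLSS22} for all $\eps\ge 6000\,n^{-0.99}$.

The original statement leaves the lower bound on $\eps$ implicit. Some such bound is needed, since for $V=0$ and $\eps\le 1/n$ every pair qualifies regardless of the noise. Section~\ref{sec:range} shows that a bound of our polynomial form is necessary, and compares it with the one used inside the original proof.

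\subsection{Proof ideas}\label{sec:ideas}

Suppose that $i$ has a partner $j$ and that the denominator of row $i$ is large. Then $\ww_i\cdot\ww_j$ is large, and no dot product involving $\ww_i$ or $\ww_j$ exceeds it by more than $\ln(1/\eps)$. This forces a near tie between $\|\ww_i\|^2$ and the largest of the other dot products in row $i$. But the first quantity scales as $e^{2X_i}$ and the second as $e^{X_i}$, so a near tie almost determines $X_i$. This condition does not mention $j$, which is why all partners are handled at once.

Few denominators can be small because, within any set of vectors, the average dot product is nonnegative. The average exponentiated dot product is therefore at least $1$.

\section{Proof of instability in softmax factorizations}\label{sec:proof}

Write $Z_i=\sum_{k\in[n]}\exp(\ww_i\cdot\ww_k)$ for the denominator of row $i$ of $\sm(\pV)$. The first lemma holds for every outcome of the noise.

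\begin{lemma}\label{lem:count}
For any $R>0$, at most $R$ vertices $i$ have $Z_i\le R$.
\end{lemma}

\begin{proof}
Let $S$ be the set of these vertices. Since $e^x\ge 1+x$,
\[
|S|\,R\;\ge\;\sum_{i,k\in S}\exp(\ww_i\cdot\ww_k)\;\ge\;|S|^2+\Big\|\sum_{i\in S}\ww_i\Big\|^2\;\ge\;|S|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
For any $R>1/\eps$ and any vertex $i$,
\[
\Pr[\,i\text{ is paired and } Z_i>R\,]\;\le\;\frac{1.2\,\ln(1/\eps)}{\delta\,\ln(\eps R)}.
\]
\end{lemma}

\begin{proof}
Let $\rho=1+\ln(1/\eps)/\ln(\eps R)$. Suppose that $Z_i>R$ and that $(i,j)$ is a potential community pair. With $p=\ww_i\cdot\ww_j$, this means $e^p\ge\eps\max(Z_i,Z_j)$. Hence $p>\ln(\eps R)>0$ (in particular, $\vv_i\neq 0$), and
\[
\ln\max(Z_i,Z_j)\;\le\;p+\ln(1/\eps)\;\le\;\rho p .
\]
So every dot product in row $i$ or row $j$ is at most $\rho p$, including $\|\ww_i\|^2$ and $\|\ww_j\|^2$. By Cauchy--Schwarz, $\|\ww_i\|^2\ge p^2/\|\ww_j\|^2\ge p/\rho$. Thus $\max_{k\ne i}\ww_i\cdot\ww_k\in[p,\rho p]$ and $\|\ww_i\|^2\in[p/\rho,\rho p]$. Dividing the first quantity by the second gives
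\begin{equation}\label{eq:window}
e^{-X_i}H\in[\rho^{-1},\rho^{2}],\qquad\text{where}\quad H=\max_{k\ne i}\frac{\vv_i\cdot\ww_k}{\|\vv_i\|^2}.
\end{equation}

It remains to bound the probability of \eqref{eq:window}. Condition on all $X_k$ with $k\ne i$, which fixes $H$. The values of $X_i$ that satisfy \eqref{eq:window}, if any, form an interval of length $3\ln\rho\le 3(\rho-1)$. The density of $X_i$ is at most $1/(\delta\sqrt{2\pi})<0.4/\delta$, so the probability is at most $1.2(\rho-1)/\delta$.
\end{proof}

The theorem follows by averaging.

\perturb*

\begin{proof}
Take $R=n/6000$, so that $\ln(\eps R)\ge\gamma\ln n>0$. By Lemma~\ref{lem:count}, $\sum_i\Pr[Z_i\le R]\le R$. Hence at most $120R=0.02n$ vertices have $\Pr[Z_i\le R]>1/120$. By Lemma~\ref{lem:window}, every other vertex is paired with probability at most
\[
\frac1{120}+\frac{1.2}{c\gamma}\;=\;\frac1{120}+\frac1{600}\;=\;0.01. \qedhere
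\]
\end{proof}

\subsection{Remarks on the parameters}\label{sec:range}

These remarks are not needed for the proof above.

\medskip\noindent{\bf The total number of pairs:} Let $\eps$ be constant and take $R=\sqrt n$. The two lemmas bound the expected number of paired vertices by $O(\sqrt n+n/(\delta\ln n))$. Rows sum to $1$, so each vertex has at most $1/\eps$ partners. The expected number of potential community pairs is therefore $o(n)$ whenever $\delta\ln n\to\infty$.

\medskip\noindent{\bf A polynomial lower bound on $\eps n$ is necessary:} No constant $c$ works when $1\le\eps n=n^{o(1)}$, even for one pair at a time. Put $K=\ln(3\eps n)=o(\ln n)$. For even $n$, split the vertices into couples. Give both members of a couple the same vector, of squared length $\sqrt{K\ln n}$, and make the vectors of different couples orthogonal. The constant noise level $\delta=2c$ exceeds $c\ln(1/\eps)/\ln n$.

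Fix a couple $(i,j)$. Since $(\ln n)/K\to\infty$, with probability $1-o(1)$ both $\|\ww_i\|^2$ and $\|\ww_j\|^2$ lie in $[K,\ln n]$, and then so does their geometric mean $\ww_i\cdot\ww_j$. In that event $Z_i,Z_j\le 3n$ and $\exp(\ww_i\cdot\ww_j)\ge 3\eps n$, so $(i,j)$ is a potential community pair.

\medskip\noindent{\bf The range of the original proof:} The proof in~\cite[Section~5]{SLSS22} uses the inequality $4\ln(1/\eps)<\ln(\eps n/100)$, that is, $\eps^5n>100$. For $\eps\le1/3$ this implies our hypothesis with $\gamma=0.01$, because $\eps n^{0.99}>100^{0.99}\cdot3^{3.95}>6000$. For $\eps>1/3$ our hypothesis holds once $n\ge 20000$.

If the exceptional set may depend on the noise, as it does in that proof, the two lemmas cover the entire range $\eps^5n>100$ with no averaging step. Take $R=n/50$, so that $\eps R>2(n/100)^{4/5}\ge n^{1/8}$. At most $0.02n$ vertices have $Z_i\le R$. Each vertex is both outside this set and paired with probability at most $9.6/c$, which is at most $0.01$ for $c\ge 960$.

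\end{document}
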